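# On the Explicit Solution of Barrier Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Model Predictive Control (MPC) has an explicit solution: a list of affine laws, one per active set. Its log-barrier relaxation, proposed as a smooth expert for imitation learning, is defined only implicitly. We show that it too has an explicit solution, built from the same list. Place the affine laws on the diagonal of a matrix, and couple active sets that differ by one constraint through constant entries proportional to the square root of the barrier weight. The resulting symmetric matrices, one per input coordinate, commute. At every strictly feasible state, the barrier solution is the joint eigenvalue of their unique positive joint eigenvector. This formula bounds derivatives of every order and improves the known Hessian bound. It compresses to size $N$, the number of regions cut out by the constraint hyperplanes at a generic state. For invertible, underactuated dynamics with independent inputs and generic time-varying cost weights, we prove that this size is optimal: the control law with horizon $T$ has algebraic degree exactly $N\ge 3^T$ and full symmetric Galois group.

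## 1 Introduction

Guarantees for imitation learning improve when the expert is smooth [5]. Constrained linear MPC is only piecewise affine [3], so Pfrommer et al. [1] proposed imitating barrier MPC [4] instead. Their analysis, refined in [2], rests on a curious identity. The Jacobian of the barrier solution is a convex combination of the gains of explicit MPC, with determinants as weights. The combination runs over all linearly independent active sets, including those that are never optimal.

The identity suggests that the affine pieces survive smoothing. We therefore ask: *is there an explicit barrier MPC, which assembles the smoothed solution itself from the pieces, and how large must it be?*

We answer both parts. The barrier solution is an eigenvalue of symmetric matrices that are affine in the state and carry the pieces on their diagonals (Theorem 4.2). The weights of [1] are the squared entries of the eigenvector, and their identity is the first term of a perturbation series. The later terms bound all higher derivatives (Theorem 4.4). For invertible, underactuated dynamics with independent inputs and generic time-varying weights, the compressed form of our matrices is as small as possible, and for $T\ge2$ no formula in radicals exists (Theorem 5.1). These results concern exact representation and do not provide a faster solver.

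The closest earlier work lies outside control. With one decision variable, our formula is the secular equation of an arrowhead matrix [6]. For logarithmic potentials without a quadratic cost, Varchenko [7] constructs commuting symmetric operators with orthogonal eigenvectors attached to the critical points. In the same setting, Kummer and Vinzant [8] give definite determinantal representations. Our eigenvector follows the pattern of theirs. Aomoto and Forrester [9] study the critical points of quadratic-plus-logarithmic potentials, and Orlik and Terao [10] determine the span of the reciprocal products that we use. Commuting affine matrix families supported on hypercubes and fans also occur in Landau–Zener theory [11].

To our knowledge, the formula for a general barrier quadratic program and its link with explicit MPC are new. Degrees of central curves were computed in [12, 13], for generic costs. In our lower bound the dynamics and constraints are fixed, and the cost must decompose over time.

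## 2 Problem Setup and Background

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|u\|_H^2=u^\top Hu$. For a set $\sigma$, the sets $\sigma+j$ and $\sigma-i$ result from adding a new element and removing an element.

Consider the system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. States and inputs are constrained to polytopes $X$ and $U$ that contain the origin in their interiors. Let $u=u_{0:T-1}\in\mathbb R^n$, where $n=Td_u$. For weights $Q_t,R_t\succ0$, the cost is
$$\tfrac12\sum_{t=1}^Tx_t^\top Q_tx_t+\tfrac12\sum_{t=0}^{T-1}u_t^\top R_tu_t=\tfrac12u^\top Hu-x_0^\top Fu+(\text{a function of }x_0),$$
with $H\succ0$. The constraints on $x_{1:T}$ and $u_{0:T-1}$ take the form
$$\phi(x_0,u):=w+Px_0-Gu\ge0,$$
and define a polytope $\mathcal K(x_0)$. Let $g_1^\top,\dots,g_m^\top$ be the rows of $G$. We discard zero rows, which do not affect the minimizer. A state is *strictly feasible* if $\mathcal K(x_0)$ has an interior point.

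**Problem 2.1 (Barrier MPC [1, 4]).** Given $\eta>0$ and a strictly feasible $x_0$, find the minimizer $u_\eta(x_0)$, over the interior of $\mathcal K(x_0)$, of
$$\tfrac12u^\top Hu-x_0^\top Fu+\eta d^\top u-\eta\sum_{i=1}^m\log|\phi_i(x_0,u)|. \tag{2.1}$$
The recentering vector $d=-\sum_ig_i/w_i$ makes $u_\eta(0)=0$.

Only Section 5 uses the dynamics. Until then, $H\succ0$, $F$, $P$, $w$, $d$ and the nonzero rows $g_i$ may be arbitrary.

### 2.1 The Pieces of Explicit MPC

Let $S$ be the family of sets $\sigma\subseteq[m]$, including $\emptyset$, for which the row submatrix $G_\sigma$ has independent rows. For $\sigma\in S$, put
$$D_\sigma=\det(G_\sigma H^{-1}G_\sigma^\top),\qquad Y_\sigma=H^{-1}G_\sigma^\top(G_\sigma H^{-1}G_\sigma^\top)^{-1},\qquad \Pi_\sigma=H^{-1}-Y_\sigma G_\sigma H^{-1},$$
with $D_\emptyset=1$ and $\Pi_\emptyset=H^{-1}$. The piece of explicit MPC with active set $\sigma$ is $K_\sigma x_0+k_\sigma$, where $K_\sigma=\Pi_\sigma F^\top+Y_\sigma P_\sigma$ and $k_\sigma=Y_\sigma w_\sigma$ [3]. Recentering shifts it by a constant, to
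$$a_\sigma(x_0):=K_\sigma x_0+k_\sigma-\eta\Pi_\sigma d .$$

**Fact 2.2 ([1]).** Let $p$ be the probability vector on $S$ with $p_\sigma\propto D_\sigma\prod_{i\in\sigma}\eta/\phi_i(x_0,u_\eta)^2$. Then $\partial u_\eta/\partial x_0=\sum_\sigma p_\sigma K_\sigma$.

### 2.2 Critical Points Outside the Polytope

The hyperplanes $\phi_i(x_0,\cdot)=0$ cut $\mathbb R^n$ into open *chambers*. On each chamber, (2.1) is strictly convex and tends to infinity at the boundary and at infinity. Each chamber thus contains exactly one *critical point*, meaning a solution of
$$\Gamma:=Hu-F^\top x_0+\eta d+\eta\sum_{i=1}^m\frac{g_i}{\phi_i(x_0,u)}=0. \tag{2.2}$$

A *circuit* is a minimal set $\mathcal C$ of dependent rows, say $\sum_{i\in\mathcal C}c_ig_i=0$. The function $\ell_{\mathcal C}=\sum_{i\in\mathcal C}c_i\phi_i$ depends only on $x_0$, and it vanishes exactly when the hyperplanes of $\mathcal C$ have a common point. Call $\mathcal C$ *persistent* if $\ell_{\mathcal C}\equiv0$. Call $x_0$ *regular* if $\ell_{\mathcal C}(x_0)\neq0$ for all other circuits. Only finitely many hyperplanes of states fail to be regular.

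The chambers are counted by Zaslavsky's theorem, in its broken-circuit form.

**Fact 2.3 ([15, 16]).** At every regular state, the number of chambers equals
$$N:=\#\{\sigma\in S:\ \sigma\text{ contains no set }\mathcal C-\min\mathcal C\text{ with }\mathcal C\text{ persistent}\}.$$
In particular, $N=|S|$ if no circuit is persistent.

## 3 Motivating a Spectral Formula: One Decision Variable

Take $n=1$, $H=1$, $d=0$ and $g_i=\pm1$. The pieces are the unconstrained optimum $a_0$ and the points $a_1,\dots,a_m$ at which the constraints become active. Equation (2.2) reads $u-a_0=\eta\sum_i(u-a_i)^{-1}$. Equivalently,
$$\begin{pmatrix}a_0&-g_1\sqrt\eta&\cdots&-g_m\sqrt\eta\\-g_1\sqrt\eta&a_1&&\\ \vdots&&\ddots&\\-g_m\sqrt\eta&&&a_m\end{pmatrix}\begin{pmatrix}1\\ \sqrt\eta/\phi_1\\ \vdots\\ \sqrt\eta/\phi_m\end{pmatrix}=u\begin{pmatrix}1\\ \sqrt\eta/\phi_1\\ \vdots\\ \sqrt\eta/\phi_m\end{pmatrix}.$$

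At $\eta=0$ the eigenvalues are the pieces, and the kinks of MPC occur where they cross. The barrier turns these kinks into avoided crossings. Feasibility corresponds to positivity of the eigenvector, whose squared entries are proportional to the weights of Fact 2.2. We now extend all of this to any dimension.

## 4 Our Explicit Solution: Commuting Matrices of Pieces

Whenever $\sigma+j\in S$, define
$$\rho_{\sigma,j}=\frac{\sqrt{D_{\sigma+j}}}{\sqrt{D_\sigma}},\qquad \nu_{\sigma,j}=-\frac{\Pi_\sigma g_j}{\rho_{\sigma,j}}.$$
In the inner product given by $H$, the vector $\nu_{\sigma,j}$ is the inward unit normal of constraint $j$ within the affine space where $\sigma$ is active. It depends on neither $x_0$ nor $\eta$.

**Definition 4.1.** For $c\in\mathbb R^n$, let $M_c(x_0)$ be the symmetric $S\times S$ matrix with entries
$$[M_c]_{\sigma,\sigma}=c^\top a_\sigma(x_0),\qquad [M_c]_{\sigma,\sigma+j}=[M_c]_{\sigma+j,\sigma}=\sqrt\eta\;c^\top\nu_{\sigma,j},$$
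and zeros elsewhere. We call $u\in\mathbb R^n$ a *joint eigenvalue*, with joint eigenvector $\chi\ne0$, if $M_c\chi=(c^\top u)\chi$ for all $c$. When all residuals are nonzero, define $\psi(x_0,u)\in\mathbb R^S$ by
$$\psi_\sigma=\sqrt{D_\sigma}\,\prod_{i\in\sigma}\frac{\sqrt\eta}{\phi_i(x_0,u)}.$$

**Theorem 4.2 (Explicit barrier MPC).** Let $\eta>0$.

1. At every state, the joint eigenvalues lying on no constraint hyperplane are exactly the critical points. The joint eigenspace of such a point $u$ is spanned by $\psi(x_0,u)$.
2. At every state, the matrices $M_c(x_0)$, $c\in\mathbb R^n$, commute.
3. At every strictly feasible state, they have exactly one unit joint eigenvector with positive entries. It equals $(\sqrt{p_\sigma})_{\sigma\in S}$, and its joint eigenvalue is $u_\eta(x_0)$.
4. There is an $N$-dimensional subspace $E\subseteq\mathbb R^S$, independent of $x_0$, that contains every $\psi(x_0,u)$ and is invariant under every $M_c(x_0)$. Hence $c^\top u_\eta(x_0)$ is an eigenvalue of an $N\times N$ symmetric matrix that is affine in $x_0$.

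*Proof.* (1) Let $u$ be critical and $\sigma\in S$. The definition of $\Pi_\sigma$ gives $u=\Pi_\sigma Hu+Y_\sigma G_\sigma u$. Substitute $Hu$ from (2.2) and $G_\sigma u=(w+Px_0-\phi)_\sigma$. With Lemma A.1, this yields
$$u=a_\sigma-\eta\sum_{j=1}^m\frac{\Pi_\sigma g_j}{\phi_j}-Y_\sigma\phi_\sigma
=a_\sigma+\sum_{j:\,\sigma+j\in S}\frac{\eta\rho_{\sigma,j}}{\phi_j}\nu_{\sigma,j}+\sum_{i\in\sigma}\frac{\phi_i}{\rho_{\sigma-i,i}}\nu_{\sigma-i,i}.$$
Multiply by $\psi_\sigma$, and use $\psi_{\tau+j}=\psi_\tau\sqrt\eta\,\rho_{\tau,j}/\phi_j$ in both sums:
$$\psi_\sigma u=\psi_\sigma a_\sigma+\sqrt\eta\sum_{j:\,\sigma+j\in S}\psi_{\sigma+j}\,\nu_{\sigma,j}+\sqrt\eta\sum_{i\in\sigma}\psi_{\sigma-i}\,\nu_{\sigma-i,i}. \tag{4.1}$$
Pairing with $c$ gives row $\sigma$ of $(c^\top u)\psi=M_c\psi$.

Conversely, let $\chi$ be a joint eigenvector whose eigenvalue $u$ has nonzero residuals. Take $c=g_i$ and a row $\sigma\ni i$. We have $g_i^\top a_\sigma=(w+Px_0)_i$ and $g_i^\top\nu_{\sigma-i,i}=-\rho_{\sigma-i,i}$. Also $g_i^\top\nu_{\tau,j}=0$ whenever $i\in\tau$. The row therefore reduces to
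$$\phi_i\chi_\sigma=\sqrt\eta\,\rho_{\sigma-i,i}\,\chi_{\sigma-i}.$$
By induction on $|\sigma|$, we get $\chi=\chi_\emptyset\psi(x_0,u)$. Row $\emptyset$, taken for all $c$, is then equivalent to (2.2).

(2) Vary $w$ while holding everything else fixed, including $d$ and $x_0$. For generic $w$, no $\ell_{\mathcal C}(x_0)$ vanishes, so Fact 2.3 gives $|S|$ distinct critical points. The $M_c$ are symmetric, so the corresponding joint eigenvectors are orthogonal and form a basis. Thus the $M_c$ commute for generic $w$, and by continuity for all $w$.

(3) The vector $\psi(x_0,u_\eta)$ is positive, and $\psi_\sigma^2\propto p_\sigma$. Any other positive joint eigenvector has a nonzero inner product with it, and so has the same joint eigenvalue. Part 1 shows that the two are proportional.

(4) Let $E$ be the span of all vectors $\psi(x_0,u)$, critical or not. Its dimension equals that of the span of the functions $\prod_{i\in\sigma}\phi_i^{-1}$, $\sigma\in S$. We bound it by the straightening argument of [10].

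Suppose $\sigma\supseteq\mathcal C-k$, where $\mathcal C$ is persistent and $k=\min\mathcal C$. Divide the identity $\sum_{i\in\mathcal C}c_i\phi_i\equiv0$ by $\prod_{i\in\sigma+k}\phi_i$. This expresses the function indexed by $\sigma$ through those indexed by $\sigma+k-i\in S$, for $i\in\mathcal C-k$. These sets have smaller sums of indices, so repeating the step terminates and gives $\dim E\le N$.

At a regular state, $E$ contains $N$ orthogonal joint eigenvectors, one per chamber. Hence $\dim E=N$ and $E$ is invariant there. Invariance extends to all states by continuity. ∎

The theorem needs no independence assumption on the active constraints. As a first consequence, the weights that average the gains exactly also average the pieces themselves, up to an error free of condition numbers.

**Corollary 4.3.** At every strictly feasible state, $\sum_\sigma p_\sigma\|u_\eta-a_\sigma\|_H^2\le m\eta$.

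*Proof.* Stack the matrices into the map $\mathbf M\chi=\sum_{j=1}^nM_{e_j}\chi\otimes e_j$, and write its off-diagonal part as $\sqrt\eta\,\mathbf O$. Give the factor $\mathbb R^n$ the norm $\|\cdot\|_H$. By (4.1), the sum in the statement equals $\eta\|\mathbf O\sqrt p\|^2$.

The map $\mathbf O$ is the limit of $\mathbf M$ as $\epsilon\downarrow0$ for the data $\eta=1$, $x_0=0$, $d=0$, $w=\epsilon w'$, with $w'$ generic. For these data, $\|\mathbf M\|$ is the largest value of $\|u\|_H$ at a critical point. The chamber of $u$ contains a point $u^\circ=O(\epsilon)$, and (2.2) gives
$$(u-u^\circ)^\top Hu=\sum_i\bigl(1-\phi_i(0,u^\circ)/\phi_i(0,u)\bigr)\le m.$$
Hence $\|u\|_H\le\sqrt m+O(\epsilon)$, and $\|\mathbf O\|\le\sqrt m$. ∎

We next turn to smoothness. The state enters only the diagonal, and does so affinely, so derivatives are governed by a spectral gap. Let $L=\max_{\sigma\in S}\|K_\sigma\|$, and let $\gamma(x_0)$ be the distance from $u_\eta$ to the nearest other joint eigenvalue. By Theorem 4.2(1), no other joint eigenvalue lies in the interior of $\mathcal K(x_0)$. Therefore
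$$\gamma\ge\min_i\phi_i(x_0,u_\eta)/\|g_i\|. \tag{4.2}$$

**Theorem 4.4.** For every strictly feasible state, unit direction $h\in\mathbb R^{d_x}$ and $k\ge1$,
$$\|\partial_h^ku_\eta\|\le\frac{(2k-2)!}{(k-1)!}\,\frac{L^k}{\gamma^{k-1}}.$$
Moreover,
$$\|\partial_h^2u_\eta\|\le\frac2\gamma\sum_\sigma p_\sigma\|K_\sigma h-\partial_hu_\eta\|^2. \tag{4.3}$$

*Proof.* We apply the Rayleigh–Schrödinger expansion [17] to all coordinates at once, now with the Euclidean norm on $\mathbb R^n$. We have $\mathbf M(x_0+sh)=\mathbf M+s\mathbf K$, where $\mathbf K\chi=\sum_\sigma\chi_\sigma e_\sigma\otimes K_\sigma h$ and $\|\mathbf K\|\le L$.

The solution is analytic by the implicit function theorem. Write $u_\eta(x_0+sh)=\sum_ks^kb_k$. Scale its eigenvector to have the form $\sum_ks^k\chi_k$, with $\chi_0=\sqrt p$ and $\chi_k\perp\chi_0$ for $k\ge1$. Comparing coefficients of $s^k$ gives
$$\mathbf M\chi_k-\chi_k\otimes b_0=-\mathbf K\chi_{k-1}+\sum_{j=1}^k\chi_{k-j}\otimes b_j. \tag{4.4}$$

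Expand $\chi_k$ in an orthonormal joint eigenbasis. The left side of (4.4) then lies in $\chi_0^\perp\otimes\mathbb R^n$ and has norm at least $\gamma\|\chi_k\|$. The component of (4.4) along $\chi_0$ gives
$$b_k=\sum_\sigma\chi_{0,\sigma}\,\chi_{k-1,\sigma}\,K_\sigma h,\qquad\text{so}\qquad\|b_k\|\le L\|\chi_{k-1}\|.$$
For $k=1$ this is Fact 2.2. The orthogonal component gives
$$\gamma\|\chi_k\|\le L\|\chi_{k-1}\|+\sum_{j=1}^{k-1}\|\chi_{k-j}\|\|b_j\|\le L\sum_{j=1}^k\|\chi_{j-1}\|\|\chi_{k-j}\|.$$
This is the Catalan recursion, so $\|\chi_k\|\le\frac1{k+1}\binom{2k}k(L/\gamma)^k$. The first claim follows because $\partial_h^ku_\eta=k!\,b_k$.

Let $V$ be the sum in (4.3). At $k=1$, the right side of (4.4) has norm $\sqrt V$, so $\|\chi_1\|\le\sqrt V/\gamma$. Since $\chi_1\perp\chi_0$, we have $b_2=\sum_\sigma\chi_{0,\sigma}\chi_{1,\sigma}(K_\sigma h-b_1)$. Cauchy–Schwarz gives $\|b_2\|\le V/\gamma$. ∎

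Inequality (4.3) is sharp. For the cost $\frac12u^2-x_0u-\eta\log u$, we have $\gamma=\sqrt{x_0^2+4\eta}$, and both sides equal $2\eta/\gamma^3$ at every state.

The Hessian bound of [1] is $C(\|P\|+\|G\|L)^2/\mathrm{res}$, where $C=2\max_\sigma\|Y_\sigma\|$ and $\mathrm{res}$ is a lower bound on the residuals, later sharpened in [2]. Taking $\sigma=\{i\}$ shows that $C\ge2/\|g_i\|$ for every $i$. By (4.2), our bound $2L^2/\gamma$ is therefore never larger, whichever residual bound is used. It removes $C$ altogether, a constant that diverges as a set of constraints becomes nearly dependent.

## 5 Optimality of the Formula

Our matrices involve pieces that the controller never uses, and the state has only $d_x$ coordinates. One might hope that a much smaller formula exists, at least for the applied input $u_0$. The next theorem shows that, generically, it does not.

**Theorem 5.1.** Suppose $A$ is invertible, $B$ has full column rank, and $d_u<d_x$. Fix $X$, $U$, $T$ and $\eta>0$. For all positive definite weights $(Q_{1:T},R_{0:T-1})$ outside a proper algebraic subset, every coordinate of $u_\eta$ is algebraic over $\mathbb C(x_0)$ of degree exactly $N\ge3^T$. The Galois group of its minimal polynomial is the symmetric group $\mathfrak S_N$.

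The proof is in Appendix A.

**Corollary 5.2.** In the setting of Theorem 5.1, fix a coordinate of $u_\eta$ and a nonempty open set of strictly feasible states. The smallest matrix with entries rational in $x_0$ that has this coordinate as an eigenvalue on that set has size exactly $N$. If $T\ge2$, the coordinate cannot be obtained from $x_0$ and constants by arithmetic operations and radicals.

*Proof.* The minimal polynomial divides the characteristic polynomial of any such matrix, and Theorem 4.2(4) attains size $N$. For $T\ge2$ we have $N\ge9$, so $\mathfrak S_N$ is not solvable. ∎

The double integrator of [1] meets the assumptions on $A$ and $B$. At $T=10$, its explicit MPC is reported there to have 261 pieces. After an arbitrarily small generic perturbation of the weights, its barrier law has degree at least $3^{10}=59049$. The perturbation may vary with time, and we make no claim for weights restricted to be time-invariant.

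## A Technical Results

We allow complex data. Let $W$ be the space of complex symmetric weights $\omega=(Q_{1:T},R_{0:T-1})$, and write $\theta=(x_0,\omega)\in\Theta=\mathbb C^{d_x}\times W$. Let $Z$ be the set of pairs $(\theta,u)$ with nonzero residuals and $\Gamma(\theta,u)=0$. A critical point is *degenerate* if
$$\mathcal H=\partial_u\Gamma=H+\eta\sum_ig_ig_i^\top/\phi_i^2$$
is singular. Everything after Lemma A.1 assumes the hypotheses of Theorem 5.1.

### A.1 Matrix Lemmas

**Lemma A.1.** Let $\sigma\in S$. If $g_j^\top$ is in the row span of $G_\sigma$, then $\Pi_\sigma g_j=0$. Otherwise $g_j^\top\Pi_\sigma g_j=\rho_{\sigma,j}^2$. For $i\in\sigma$, column $i$ of $Y_\sigma$ equals $\Pi_{\sigma-i}g_i/\rho_{\sigma-i,i}^2$.

*Proof.* The first claim follows from $\Pi_\sigma G_\sigma^\top=0$. The second is the Schur complement formula for $D_{\sigma+j}/D_\sigma$. For the third, both vectors lie in the range of $H^{-1}G_\sigma^\top$, on which $G_\sigma$ is injective. By the first two claims, $G_\sigma$ maps both to the unit vector indexed by $i$. ∎

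We next describe how $\Gamma$ depends on the weights. Write $a\odot b=ab^\top+ba^\top$, which vanishes only if $a=0$ or $b=0$. For $v\in\mathbb C^n$, define its *response* by $y_0=0$ and $y_{t+1}=Ay_t+Bv_t$. The function $v^\top\Gamma$ is affine in $\omega$, with linear part $\sum_ty_t^\top Q_tx_t+\sum_tv_t^\top R_tu_t$. We may thus identify $v^\top\partial_\omega\Gamma$ with
$$\Xi(u,v)=\bigl((y_t\odot x_t)_{t=1}^T,\ (v_t\odot u_t)_{t=0}^{T-1}\bigr).$$

Primes denote a second trajectory from the same $x_0$ and a second response. If $\Xi(u,v)=\Xi(u',v')$, then expanding $y_{t+1}\odot x_{t+1}$ and cancelling equal terms gives
$$Ax_t\odot Bv_t+Ay_t\odot Bu_t=Ax'_t\odot Bv'_t+Ay'_t\odot Bu'_t,\qquad0\le t<T. \tag{A.1}$$
When $x_0\neq0$, the case $t=0$ and the block $v_0\odot u_0$ give
$$v_0=v_0',\qquad v_0\odot(u_0-u_0')=0. \tag{A.2}$$

Call a pair of states $(a,b)$ *good* if $a,b$ are linearly independent and $Aa\notin\operatorname{range}B$.

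**Lemma A.2.** If $(a,b)$ is good and $Aa\odot B\xi+Ab\odot B\xi'=0$, then $\xi=\xi'=0$.

*Proof.* Choose $\zeta$ with $\zeta^\top Aa=0$ and $\zeta^\top Ab=1$. Multiplying the equation by $\zeta^\top$ on the left and $\zeta$ on the right gives $\zeta^\top B\xi'=0$. Multiplying only on the right then gives $B\xi'=-(\zeta^\top B\xi)Aa$. As $Aa\notin\operatorname{range}B$, we get $B\xi'=0$, and hence $B\xi=0$. ∎

Call $(x_0,u,u')$ *general before $t$* if $x_0\ne0$, $u_0\ne u_0'$, and $(x_s,x_s')$ is good for $1\le s<t$. Each of these conditions is Zariski open and nonempty. For goodness at time $s$, take $u=0$, let $u'$ be nonzero only at time $s-1$, and choose $A^sx_0$ and $A^{s+1}x_0$ outside $\operatorname{range}B$.

**Lemma A.3.** If $(x_0,u,u')$ is general before $t$ and $\Xi(u,v)=\Xi(u',v')$, then $v_s=v_s'=0$ for $s<t$. In particular, for a triple that is general before $T$, the linear map $\omega\mapsto(Hu-F^\top x_0,\ Hu'-F^\top x_0)$ is onto $\mathbb C^{2n}$.

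*Proof.* Equation (A.2) handles $s=0$. Inductively $y_s=y_s'=0$, so (A.1) and Lemma A.2 give $v_s=v_s'=0$. For the last claim, any $(v,-v')$ annihilating the image satisfies $\Xi(u,v)=\Xi(u',v')$. ∎

### A.2 Results on Monodromy

We follow the strategy of Harris [14]: a doubly transitive permutation group that contains a transposition is the full symmetric group. Let $\Theta^\circ\subseteq\Theta$ be the set where $x_0$ is regular, $H$ is invertible, and $D_\sigma\ne0$ for all $\sigma\in S$.

**Lemma A.4.** Over $\Theta^\circ$, the projection $Z\to\Theta$ is proper with finite fibers. It is an $N$-sheeted covering over the Zariski open subset $\Theta^*\subseteq\Theta^\circ$ where no critical point is degenerate. This subset contains every real $\theta$ with regular $x_0$ and positive definite weights.

*Proof.* The derivation of (4.1) is valid on $\Theta^\circ$ for any choice of the roots $\sqrt{D_\sigma}$. Coordinates of critical points are therefore eigenvalues of locally bounded matrices, so the fibers are finite and locally bounded.

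For properness, it remains to exclude a sequence $(\theta^k,u^k)\in Z$ converging to $(\theta,u)$, with $\theta\in\Theta^\circ$ and $J=\{i:\phi_i(x_0,u)=0\}\ne\emptyset$. By regularity, every circuit in $J$ is persistent. Circuit relations span the left kernel of $G_J$, so $\phi_J(x_0^k,u^k)=G_Jz^k$ for some $z^k\to0$. Pairing (2.2) with $z^k$ gives $0=\eta|J|+o(1)$, a contradiction.

By properness, $\Theta^*$ is Zariski open and the projection is a covering over it. For real $\theta$ with positive definite weights, the $M_c$ are real symmetric. All critical points are then real and have $\mathcal H\succ0$. Fact 2.3 counts them. ∎

**Lemma A.5.** The monodromy group over $\Theta^*$ is doubly transitive. For generic $\theta$, each coordinate of $u$ takes distinct values at the $N$ critical points.

*Proof.* Work on a small real ball in $\Theta^*$ with positive definite weights. There the critical points form $N$ real analytic branches, each with $\mathcal H\succ0$. "Generic" will mean outside the zero set of a nonzero analytic function on the ball.

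*Step 1: on each branch, $x_0\mapsto x_t$ has invertible Jacobian.* The derivative $(\dot x,\dot u)$ in a direction $\dot x_0$ minimizes $\sum_s\dot x_s^\top\tilde Q_s\dot x_s+\sum_s\dot u_s^\top\tilde R_s\dot u_s$ over trajectories from $\dot x_0$. Here $\tilde Q_s,\tilde R_s\succ0$ are the weights plus the barrier Hessians.

Suppose $\dot x_t=0$ with $t\ge1$. The optimal cost from time $t$ onward is a quadratic form, so its gradient vanishes at $\dot x_t$. Stationarity in $\dot u_{t-1}$ then gives $\dot u_{t-1}=0$, whence $\dot x_{t-1}=0$. Repeating gives $\dot x_0=0$. Consequently, for generic $\theta$, neither $x_t$ nor $Ax_t$ lies in $\operatorname{range}B$.

Now take two distinct branches $u,u'$. Since $\partial_\omega u=-\mathcal H^{-1}\partial_\omega\Gamma$, we have
$$\xi^\top\partial_\omega u=\xi'^\top\partial_\omega u'\quad\Longrightarrow\quad\Xi(u,v)=\Xi(u',v')\ \text{ for }v=\mathcal H^{-1}\xi,\ v'=\mathcal H'^{-1}\xi'. \tag{A.3}$$

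*Step 2: $u_0\not\equiv u_0'$.* Suppose $u_s\equiv u_s'$ for all $s<t$, where $1\le t<T$. At a generic point, choose a real $\zeta$ with $\zeta^\top x_t=0$ and $B^\top\zeta\ne0$. Let $\xi\neq0$ be the gradient of $\zeta^\top x_t$ with respect to $u$. It is supported on times before $t$, so (A.3) applies with $\xi'=\xi$.

As $x_t=x_t'\ne0$, the block $y_t\odot x_t$ gives $y_t=y_t'$. Also $\zeta^\top y_t=\xi^\top\mathcal H^{-1}\xi>0$, so $(x_t,y_t)$ is good. Equation (A.1) becomes
$$Ax_t\odot B(v_t-v_t')+Ay_t\odot B(u_t-u_t')=0, \tag{A.4}$$
and Lemma A.2 gives $u_t=u_t'$. This holds generically, hence identically. By induction, $u_0\equiv u_0'$ would force $u\equiv u'$.

*Step 3: for $1\le t\le T$, the map $\theta\mapsto(x_0,u_{0:t-1},u'_{0:t-1})$ is generically a submersion.* We induct on $t$. By Step 2 and the induction hypothesis, $(x_0,u,u')$ is generically general before $t$. At such a point, suppose real vectors $\xi,\xi'$, supported on times before $t$, satisfy the premise of (A.3). By Lemma A.3, $v$ and $v'$ vanish before $t$. Thus $\xi^\top\mathcal H^{-1}\xi=\xi'^\top\mathcal H'^{-1}\xi'=0$, so $\xi=\xi'=0$. This proves the step, and the case $t=T$ proves the second claim of the lemma.

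Finally, consider all $(\theta,u,u')$ with both $u,u'$ critical and $(x_0,u,u')$ general before $T$. By Lemma A.3, they form an affine bundle over a nonempty Zariski open subset of $\mathbb C^{d_x+2n}$. This bundle is irreducible, so its part over $\Theta^*$ is path connected. By Step 3, it contains every ordered pair of distinct critical points over a generic point of our ball. A path between two such pairs projects to a loop carrying one pair to the other. ∎

To isolate a transposition, we need to know that trajectories through the origin are rare.

**Lemma A.6.** The subset of $Z$ where $x_0\ne0$ and some $x_t=0$ has dimension at most $\dim\Theta-2$.

*Proof.* Partition the subset according to the set $J$ of vanishing blocks among $x_{1:T}$ and $u_{0:T-1}$. Let $\Lambda$ be the linear space of pairs $(x_0,u)$ whose blocks in $J$ vanish. Let $\Lambda'$ be the space of pairs $(0,v)$ whose blocks $y_s,v_s$ outside $J$ vanish. Then $\Lambda\cap\Lambda'=0$.

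On the part indexed by $J$, we have $\Xi(u,v)=0$ exactly when $(0,v)\in\Lambda'$. Hence $\omega\mapsto\Gamma$ has rank $n-\dim\Lambda'$, and the part has dimension at most $\dim\Lambda+\dim\Lambda'+\dim W-n$.

Let $t$ be the first time with $x_t=0$. Then $x_{t-1}\neq0$, and so $u_{t-1}\ne0$. On $\Lambda'$ we therefore have $y_{t-1}=0$ and $v_{t-1}=0$, hence $y_t=0$. Thus $\Lambda\oplus\Lambda'$ lies in the kernel of the surjection $(x_0,u)\mapsto x_t$, which has dimension $n$. The part has dimension at most $\dim W=\dim\Theta-d_x$, and $d_x\ge2$. ∎

**Lemma A.7.** For every $\omega$ in some nonempty open subset of $W$, a loop in $\Theta^*$ along which $\omega$ is constant induces a transposition.

*Proof.* *Step 1: construct a fold.* We seek $(\theta,u)\in Z$ and $v$ such that

- (a) $\ker\mathcal H=\mathbb Cv$;
- (b) $x_0\ne0$, $v_0\ne0$, and $(x_t,y_t)$ is good for $1\le t\le T$;
- (c) $v^\top\partial_{x_0}\Gamma\ne0$;
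- (d) $\sum_i(g_i^\top v/\phi_i)^3\ne0$.

Take $u=0$ and a small real $x_0$ with $A^tx_0\notin\operatorname{range}B$ for $0\le t\le T+1$. Let $\beta$ be the log-barrier of $X$. Choose real symmetric $Q_t$ with $Q_tx_t=-\eta(\nabla\beta(x_t)-\nabla\beta(0))$, and put $R_t=\tau I$. By the choice of $d$, the point $u=0$ is critical. Its Hessian is $\mathcal H_\tau=\tau I+O(1)$ as $\tau\to\infty$.

Choose a real $\zeta$ with $\zeta^\top x_1=0$ and $B^\top\zeta\ne0$. Set $\xi=(B^\top\zeta,0,\dots,0)$ and $\lambda=1/(\xi^\top\mathcal H_\tau^{-1}\xi)$, and replace $Q_1$ by $Q_1-\lambda\zeta\zeta^\top$. The point remains critical. Its Hessian becomes $\mathcal H_\tau-\lambda\xi\xi^\top$, whose kernel is spanned by $v=\tau\mathcal H_\tau^{-1}\xi$.

As $\tau\to\infty$, we have $v\to\xi$ and $y_t\to A^{t-1}BB^\top\zeta$. This limit and $x_t=A^{t-1}x_1$ are linearly independent. Also $v^\top\partial_{x_0}\Gamma=-\tau\zeta^\top A+O(1)$. So (a)–(c) hold for large $\tau$.

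By (b), the triple $(x_0,u,u+v)$ is general before $T$. Lemma A.3 shows that the affine map $\omega\mapsto(\Gamma,\mathcal Hv)$ is onto. We may therefore perturb $(x_0,u,v)$ freely and restore $\Gamma=\mathcal Hv=0$ by a small change of $\omega$, preserving (a)–(c). The expression in (d) is a nonzero rational function: it has a pole on each constraint hyperplane, since repeated hyperplanes contribute identical terms. A small perturbation thus gives (d).

*Step 2: describe $Z$ near the fold.* By (a), the implicit function theorem reduces $\Gamma=0$ locally to one equation in one unknown. Its first derivative in that unknown vanishes, its second is nonzero by (d), and its derivative in $\theta$ is a nonzero multiple of $v^\top\partial_\theta\Gamma$. Weierstrass preparation puts it in the form $s^2=\delta(\theta)$, where $\Sigma=\{\delta=0\}$ is a smooth local hypersurface. A small loop around $\Sigma$ exchanges the two local sheets.

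Over $\Sigma$, the degenerate point $u(\theta)$ and its kernel vector $v(\theta)$ still satisfy (a)–(d), and the tangent space of $\Sigma$ is $\ker(v^\top\partial_\theta\Gamma)$. By (b) and (c), both the $\omega$-part and the $x_0$-part of this covector are nonzero. The complement of $\Theta^\circ$ consists of hypersurfaces defined by $x_0$ alone or by $\omega$ alone, so it contains no open part of $\Sigma$. Passing to an open part, we may assume $\Sigma\subset\Theta^\circ$.

*Step 3: exclude a second degenerate point.* Suppose every $\theta\in\Sigma$ has a degenerate critical point other than $u(\theta)$. These points form an analytic set. Sard's theorem, applied to its smooth strata, gives a holomorphic choice $u'(\theta)$ on an open part of $\Sigma$. Its graph has dimension $\dim\Theta-1$, so by Lemma A.6 it contains a point where no $x_t'$ vanishes.

At that point, take $0\ne v'\in\ker\mathcal H'$. Some $y_t'$ is nonzero, so $\Xi(u',v')\ne0$. Differentiating $\Gamma(\theta,u'(\theta))=0$ along $\Sigma$ shows that $v'^\top\partial_\theta\Gamma(\theta,u')$ annihilates the tangent space of $\Sigma$. After rescaling $v'$, we therefore have $\Xi(u',v')=\Xi(u,v)$.

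Since $v_0\neq0$, (A.2) gives $(u_0',v_0')=(u_0,v_0)$. Inductively $(x_t',y_t')=(x_t,y_t)$, so (A.4) holds, and (b) with Lemma A.2 gives $(u_t',v_t')=(u_t,v_t)$. Thus $u'=u$, a contradiction.

So over some point of $\Sigma$, all other critical points are nondegenerate. By properness, $Z$ consists there of the fold and of unramified sheets, and a small loop around $\Sigma$ induces a transposition. By (c), such a loop exists in every nearby slice of constant $\omega$. ∎

It remains to fix the weights, for which we use two published results.

**Fact A.8.** (i) A morphism of complex algebraic varieties with irreducible target is a topologically locally trivial fibration over a nonempty Zariski open subset of the target [18]. (ii) The monodromy group of a separable polynomial over $\mathbb C(x_0)$ equals its Galois group [14].

*Proof of Theorem 5.1.* By Lemmas A.5 and A.7, the monodromy group over $\Theta^*$ is $\mathfrak S_N$. Apply Fact A.8(i) to $\Theta^*\to W$, obtaining a Zariski open set $W^\circ$. Restricting to $W^\circ$ removes a proper subvariety of $\Theta^*$, which does not change the monodromy group.

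The fibers over $W^\circ$ are nonempty Zariski open subsets of $\mathbb C^{d_x}$, hence connected. By the homotopy exact sequence, the monodromy group over a fiber is a normal subgroup of $\mathfrak S_N$, the same for every $\omega\in W^\circ$. By Lemma A.7 it contains a transposition, so it equals $\mathfrak S_N$.

For each coordinate $j$, form the polynomial $\prod_u(z-e_j^\top u)$, where $u$ ranges over the $N$ critical points. Its coefficients are regular functions on $\Theta^*$, and its discriminant is nonzero by Lemma A.5. After shrinking $W^\circ$, it is therefore separable over $\mathbb C(x_0)$ for every $\omega\in W^\circ$. By Fact A.8(ii), its Galois group is $\mathfrak S_N$. It is thus irreducible, and is the minimal polynomial of $e_j^\top u_\eta$. The real weights outside $W^\circ$ form a proper algebraic subset.

Finally, a line through the interior of $U$ shows that its facet hyperplanes cut $\mathbb R^{d_u}$ into at least three chambers. The input constraints alone therefore produce at least $3^T$ chambers, and the state constraints can only add more. Hence $N\ge3^T$. ∎
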